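# THE RATE OF HORIZONTAL APPROXIMATION IN THE PROXIMAL SUBGRADIENT FORMULA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The proximal subgradient formula of Rockafellar and Loewen rests on approximating a horizontal proximal normal $(\zeta,0)$ to an epigraph by nearby proximal normals $(\zeta',-\epsilon')$ with $\epsilon'>0$. For $\|\zeta\|=1$, we ask which concave moduli $\varphi$ allow the additional requirement $\|\zeta'-\zeta\|\le\varphi(\epsilon')$. We work in reflexive spaces of dimension at least two with Fréchet differentiable Kadec norm, and answer this at each $\zeta$ up to an absolute constant factor. In $L^p$, $1<p<\infty$, the answer is exact: $\varphi$ serves for all $\zeta$ if and only if $\int_0^1\varphi(\epsilon)^\kappa\epsilon^{-2}d\epsilon=\infty$, where $\kappa=\max\{2,p/(p-1)\}$. A space has an equivalent norm of the above kind in which one modulus serves for all $\zeta$ if and only if it is superreflexive.

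To express Clarke's generalized gradient through proximal subgradients, one has to dispose of the horizontal proximal normals to the epigraph, since these correspond to no subgradient. Rockafellar [14] showed that in $\mathbf R^n$ they are limits of non-horizontal ones. Borwein and Strojwas [3] obtained a formula in reflexive spaces by allowing the norm to vary. Loewen [10] then proved the approximation theorem for a single norm, assumed Fréchet differentiable and locally uniformly convex. The theory was developed further in [7, 2], and the corresponding theorem for Fréchet normals holds in every Asplund space [11, Lemma 2.37].

These results are qualitative. They give $\zeta'\to\zeta$ and $\epsilon'\to0$ without comparing the two errors, so they do not say how far the subgradient $\zeta'/\epsilon'$ lies from the ray through $\zeta$. We determine how much can be said. In Hilbert space there are always nearby proximal subgradients within $(t/\log t)^{1/2}$ of $t\zeta$ for some arbitrarily large $t$. Already for continuous functions on the plane, this becomes false if $\log t$ is raised to any power greater than one. In a space that is not superreflexive, no estimate holds for all $\zeta$. We know of no earlier result on this rate, even in the plane.

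Section 1 formulates the problem. Section 2 reduces it to a question about paths outside the unit ball and derives the integral test. Section 3 determines what can be gained by changing the norm.

## 1. Introduction.

DEFINITION 1.1. *A real Banach space $X$, or its norm, is admissible if $X$ is reflexive, $\dim X\ge2$, and the norm is Fréchet differentiable off the origin and Kadec (weakly convergent sequences whose norms converge to the norm of the limit converge strongly).*

Locally uniformly convex norms are Kadec, so this covers the setting of [10]. Write $J(v)$ for the derivative of the norm at $v\ne0$; the map $J$ is norm-to-norm continuous. Let $B^*$ be the closed unit ball of $X^*$. We give $X\times\mathbf R$ the norm $(\|x\|^2+r^2)^{1/2}$, which is again admissible.

A nonzero vector $v$ is *perpendicular* to a closed set $E$ at $c\in E$ if $c$ is a point of $E$ nearest to $c+v$. The nonnegative multiples of $J(v)$, for such $v$, are the *proximal normals* to $E$ at $c$.

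Let $V:X\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. Then $\xi\in X^*$ is a *proximal subgradient* at $x$ if $(\xi,-1)$ is a proximal normal to $\operatorname{epi}V$ at $(x,V(x))$. It is a *Fréchet subgradient*, written $\xi\in\partial_FV(x)$, if
$$V(x')\ge V(x)+\langle\xi,x'-x\rangle-o(\|x'-x\|).$$
Equivalently, $\langle(\xi,-1),c'-c\rangle\le o(\|c'-c\|)$ as $c'\to c=(x,V(x))$ in $\operatorname{epi}V$; see [11, Chapter 1]. Since the norm is Fréchet differentiable, proximal subgradients are Fréchet subgradients.

DEFINITION 1.2. *A gauge is a continuous, concave, nondecreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0^+$.*

*Let $\|z\|=1$ and $\zeta=J(z)$. We say that $\varphi$ is attained at $z$ if the following holds. Whenever $V$ is lower semicontinuous, a positive multiple of $(z,0)$ is perpendicular to $\operatorname{epi}V$ at $(x,V(x))$, and $0<\rho<1$, there is a proximal normal $(\zeta',-\epsilon')$ to $\operatorname{epi}V$ at some point $(x',V(x'))$ with*
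$$\|(x',V(x'))-(x,V(x))\|<\rho,\qquad 0<\epsilon'<\rho,\qquad\|\zeta'-\zeta\|\le\varphi(\epsilon').\tag{1.1}$$
*Otherwise $\varphi$ fails at $z$.*

Loewen's theorem [10, Theorem 2.4] is (1.1) with the last inequality weakened to $\|\zeta'-\zeta\|<\rho$. In terms of $t=1/\epsilon'$ and the proximal subgradient $\xi=t\zeta'$, our inequality reads $\|\xi-t\zeta\|\le t\varphi(1/t)$. Only the values of $\varphi$ near $0$ matter.

We also need some standard facts about norms. Let $1<m\le2$ and $\kappa=m/(m-1)$. A norm is *$m$-smooth*, respectively *$\kappa$-convex*, if for some constant $C>0$ and all $x,v$,
$$\|x+v\|^m+\|x-v\|^m\le2\|x\|^m+C\|v\|^m,$$
respectively
$$\|x+v\|^\kappa+\|x-v\|^\kappa\ge2\|x\|^\kappa+C^{-1}\|v\|^\kappa.$$
These conditions are equivalent to the modulus of smoothness having power type $m$ and the modulus of convexity having power type $\kappa$. A norm is $m$-smooth exactly when its dual is $\kappa$-convex, and $L^p$ is $\min\{p,2\}$-smooth; see [1]. By the theorems of Enflo and Pisier [12], superreflexivity is equivalent to the existence of an equivalent uniformly convex norm, and also to that of an equivalent $m$-smooth norm for some $m>1$.

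## 2. The rate of approximation.

In this section $X$ is admissible, $z$ is a unit vector, $\zeta=J(z)$, and $\varphi$ is a gauge. Put
$$L_\varphi(\theta)=\sup_{0<\epsilon\le1}\frac{(\varphi(\epsilon)-\theta)^+}{\epsilon}.$$
This function is convex and nonincreasing, finite for $\theta>0$ and infinite for $\theta\le0$. It satisfies $L_{K\varphi}(\theta)=KL_\varphi(\theta/K)$ for $K>0$. With $\Omega(\theta)=\min\{\epsilon:\varphi(\epsilon)\ge\theta\}$, we have
$$\theta/\Omega(2\theta)\le L_\varphi(\theta)\le\theta/\Omega(\theta)\qquad(0<\theta\le\varphi(1)/2).\tag{2.1}$$
For the first inequality take $\epsilon=\Omega(2\theta)$. The second holds because $\varphi(\epsilon)/\epsilon$ is nonincreasing.

DEFINITION 2.1. *An exterior path at $z$ is a $1$-Lipschitz map $\gamma:[0,a]\to X$, $a>0$, with $\gamma(0)=z$ and $\|\gamma(s)\|\ge1$ for all $s$. Its depth is $y(s)=1-\langle\zeta,\gamma(s)\rangle$, and its $\varphi$-cost is $\int_0^aL_\varphi(y'(s))\,ds$.*

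If the cost is finite, then $y'>0$ almost everywhere, so $y$ is strictly increasing.

We use two published results.

THEOREM 2.2. (a) [9] *In a reflexive Kadec space, the points having a nearest point in a given nonempty closed set are dense.*

(b) [6; 11, Theorem 2.33] *Let $X$ be reflexive, $V$ lower semicontinuous, and $S$ convex and Lipschitz. Suppose $V+S$ has a finite local minimum at $\bar x$, and let $\eta>0$. Then there are $x_1,x_2$ within $\eta$ of $\bar x$, with $|V(x_1)-V(\bar x)|<\eta$, and $\xi_1\in\partial_FV(x_1)$, $\xi_2\in\partial S(x_2)$ with $\|\xi_1+\xi_2\|<\eta$.*

Our first lemma is a familiar consequence of (a); compare [3, 7].

LEMMA 2.3. *If $\xi\in\partial_FV(x)$, there are proximal subgradients $\xi_i$ at points $x_i$ with $x_i\to x$, $V(x_i)\to V(x)$ and $\|\xi_i-\xi\|\to0$.*

PROOF. Let $c=(x,V(x))$ and $f=(\xi,-1)/\|(\xi,-1)\|$, and take a unit vector $v$ with $\langle f,v\rangle=1$. Choose $v_i\to v$ such that $c+v_i/i$ has a nearest point $c_i$ in $\operatorname{epi}V$, and put $u_i=v_i-i(c_i-c)$. Then $\|u_i\|\le\|v_i\|$, so $\|c_i-c\|=O(1/i)$, and hence $\liminf\langle f,u_i\rangle\ge1$.

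Along a subsequence, $u_i$ converges weakly to some $u$ with $\langle f,u\rangle=\|u\|=\lim\|u_i\|=1$. The Kadec property gives $u_i\to u$, so $J(u_i)\to J(u)=f$. For large $i$ the proximal normal $J(u_i)$ has negative last coordinate, which forces $c_i$ to lie on the graph of $V$. Rescaling $J(u_i)$ gives $(\xi_i,-1)$. ∎

The exterior of a ball need not be weakly closed, so we cannot obtain exterior paths as weak limits of approximate ones. The next lemma takes the place of compactness.

LEMMA 2.4. *Let $R:X\to\mathbf R$ be continuous and convex with $R(0)=0$. Let $\mu$ be nondecreasing on $[0,a]$, with $\mu(0)=0$ and $\mu>0$ on $(0,a]$. Suppose $x_n:[0,a]\to X$ are $1$-Lipschitz, $x_n(0)=0$, and $R(x_n(s))\ge2\mu(s)-\delta_n$, where $\delta_n\to0$. Then there is a $29$-Lipschitz map $u:[0,a]\to X$ with $u(0)=0$ and $R(u(s))\ge\mu(s/2)$ for all $s$.*

PROOF. Let $D$ be a nonempty open convex set, and let $u_1,u_2,u_3\notin D$ have norm at most $r$. We claim that two of these points can be joined outside $D$ by a path of length at most $14r$.

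Choose unit functionals $f_i$ such that the half-space $H_i=\{f_i\ge\langle f_i,u_i\rangle\}$ misses $D$. Since $2f_1=(f_1+f_2)+(f_1+f_3)-(f_2+f_3)$, after relabelling we have $\|f_1+f_2\|\ge2/3$. For $0\le\lambda\le1$,
$$\|\lambda f_1+(1-\lambda)f_2\|\ge\max\{|2\lambda-1|,\ \tfrac13-|2\lambda-1|\}\ge\tfrac16.$$
By separation and reflexivity, there is a unit vector $e$ with $\langle f_i,e\rangle\ge1/6$ for $i=1,2$. Then $6re\in H_1\cap H_2$, and the segments from $u_1$ and $u_2$ to $6re$ prove the claim.

For $j\ge0$ put $r_j=2^{-j}a$ and $D_j=\{R<\mu(r_{j+1})\}$. For all large $n$, the arc $x_n([r_{j+1},r_j])$ misses $D_j$. Call two such indices $n,n'$ *$j$-linked* if $x_n(r_j)$ and $x_{n'}(r_j)$ can be joined outside $D_j$ by a path of length at most $14r_j$. Among any three indices, two are $j$-linked. Ramsey's theorem therefore gives infinite sets $A_0\supset A_1\supset\cdots$ such that the arcs indexed by $A_j$ miss $D_j$ and any two members of $A_j$ are $j$-linked.

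Pick $n_j\in A_j$. On $[r_{j+1},r_j]$, let $u$ run at constant speed along $x_{n_{j+1}}$ from $x_{n_{j+1}}(r_{j+1})$ to $x_{n_{j+1}}(r_j)$, and then along a link to $x_{n_j}(r_j)$. This piece has length at most $29(r_j-r_{j+1})$, and on it $R(u(s))\ge\mu(r_{j+1})\ge\mu(s/2)$. The pieces fit together, and $u(r_j)\to0$. ∎

THEOREM 2.5. (a) *If some exterior path at $z$ has finite $\varphi$-cost, then $\varphi$ fails at $z$.*

(b) *If no exterior path at $z$ has finite $\varphi$-cost, then $3200\varphi$ is attained at $z$.*

PROOF. (a) Let $\gamma$ be such a path, with depth $y$, and put $x(s)=z-\gamma(s)$. This map is injective, since $\langle\zeta,x(s)\rangle=y(s)$. Define
$$V(x(s))=-\int_0^s\bigl(1+L_\varphi(y')\bigr),$$
and let $V=+\infty$ off the compact arc $x([0,a])$. Then $V$ is lower semicontinuous. Since $\|z-x(s)\|\ge1$, the vector $(z,0)$ is perpendicular to $\operatorname{epi}V$ at $(0,0)$.

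Let $s<a$, $0<\epsilon\le1$ and $\zeta'/\epsilon\in\partial_FV(x(s))$. Writing $\Delta$ for increments over $[s,s+\delta]$, we have
$$o(\delta)\ge\langle\zeta',\Delta x\rangle-\epsilon\Delta V\ge\int_s^{s+\delta}\bigl(y'+\epsilon+\epsilon L_\varphi(y')\bigr)-\|\zeta'-\zeta\|\delta.\tag{2.2}$$
The integrand is at least $\varphi(\epsilon)+\epsilon$. Hence $\|\zeta'-\zeta\|>\varphi(\epsilon)$, and (1.1) is impossible when $\rho<\|x(a)\|$.

(b) Suppose that $3200\varphi$ fails. We construct a path of finite cost.

After a translation and a dilation of $X\times\mathbf R$, we have a function $V$ with $V(0)=0$ and $(z,0)$ perpendicular to $\operatorname{epi}V$ at $(0,0)$, and a number $\rho\in(0,1)$ for which (1.1) cannot be met with $3200\varphi$. Put $t_0=2/\rho$ and $\Theta(t)=1600\,t\varphi(1/t)$. The function $\Theta$ is positive, concave and nondecreasing on $[1,\infty)$. By Lemma 2.3,
$$\|\xi-t\zeta\|\ge2\Theta(t)\quad\text{if }\ \xi\in\partial_FV(x),\ \ \|(x,V(x))\|<\rho,\ \ t\ge t_0.\tag{2.3}$$
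Choose $a\in(0,1/300]$ so that $t_0^2a\le1/2$ and $V(x)>-\rho/2$ for $\|x\|\le a$.

*Step 1: polygonal paths.* This step adapts the construction of decreasing trajectories in [5], using the ordering argument of [4]. Fix an integer $n>t_0$. For pairs in $\operatorname{dom}V\times[0,a]$, say that $(x',s')$ *follows* $(x,s)$ if $\|x'-x\|\le s'-s$ and
$$V(x')-V(x)-t\langle\zeta,x'-x\rangle+\Theta(t)(s'-s)\le0\qquad\forall t\in[t_0,n].$$
This relation is reflexive and transitive, and the followers of a pair form a closed set. Every follower $(x,s)$ of $(0,0)$ satisfies
$$\|x\|\le a,\qquad-\rho/2<V(x)\le t_0\langle\zeta,x\rangle\le\rho/4.\tag{2.4}$$
In particular $\|(x,V(x))\|<\rho$.

We claim that if $(x,s)$ follows $(0,0)$ and $s<s^*\le a$, then $(x,s)$ has a follower with second coordinate $s^*$. Consider only pairs with second coordinate at most $s^*$. Starting from $(x,s)$, choose successive followers, the $i$th having second coordinate within $1/i$ of the supremum available at that stage. They converge to a follower $(\bar x,\bar s)$ which has no follower but itself.

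Suppose $\bar s<s^*$. For $x'\ne\bar x$ near $\bar x$, the pair $(x',\bar s+\|x'-\bar x\|)$ does not follow $(\bar x,\bar s)$. Thus $\bar x$ is a local minimizer of $V+S(\cdot-\bar x)$, where
$$S(v)=\max_{t_0\le t\le n}\bigl(\Theta(t)\|v\|-t\langle\zeta,v\rangle\bigr).$$
The set $P=\bigcup_{t_0\le t\le n}(t\zeta+\Theta(t)B^*)$ is weakly compact, and it is convex because $\Theta$ is concave. Since $S$ is the support function of $-P$, all subgradients of $S$ lie in $-P$. Theorem 2.2(b) now gives Fréchet subgradients of $V$ that are subject to (2.3) and arbitrarily close to $P$. But (2.3) keeps them at distance at least $\Theta(t_0)$ from $P$. This proves the claim.

Apply the claim with $s^*=a/n,2a/n,\dots,a$ in turn, and interpolate linearly. We obtain a $1$-Lipschitz path $x_n$ with $x_n(0)=0$. Put $y_n=\langle\zeta,x_n\rangle$, and let $w_n$ interpolate linearly the values of $t_0\langle\zeta,x\rangle-V(x)$ at the vertices. Then $0\le w_n\le\rho$, and for $s<s'$ and $t_0\le t\le n$,
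$$w_n(s')-w_n(s)+(t-t_0)\bigl(y_n(s')-y_n(s)\bigr)\ge\Theta(t)(s'-s).\tag{2.5}$$

*Step 2: the limiting depth.* Taking $t=t_0$ shows that $w_n$ is increasing. By the theorems of Arzelà–Ascoli and Helly, we may pass to a subsequence along which $y_n\to y$ uniformly and $w_n\to w$ pointwise. The limits satisfy (2.5) for all $t\ge t_0$. Letting $t\to\infty$ shows that $y$ is nondecreasing.

Consequently, at almost every $s$ we have $w'+ty'\ge\Theta(t)$ for all $t\ge t_0$. The same holds for $1\le t\le t_0$, because $w'\ge\Theta(t_0)$. Thus $w'\ge L_{1600\varphi}(y')$ almost everywhere, and
$$\int_0^aL_\varphi(y'/1600)<\infty.\tag{2.6}$$
In particular $y>0$ on $(0,a]$.

*Step 3: the exterior path.* The function $R(x)=\|z-x\|-\langle\zeta,z-x\rangle$ is convex and $2$-Lipschitz, and $R(0)=0$. If $x$ is a vertex of $x_n$, then $(x,t_0\langle\zeta,x\rangle)\in\operatorname{epi}V$ by (2.4). Perpendicularity gives $\|z-x\|^2+t_0^2\langle\zeta,x\rangle^2\ge1$, whence
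$$R(x)\ge\langle\zeta,x\rangle-t_0^2\langle\zeta,x\rangle^2\ge\langle\zeta,x\rangle-\tfrac12|\langle\zeta,x\rangle|.$$
It follows that $R(x_n(s))\ge y(s)/2-\delta_n$ for all $s$, with $\delta_n\to0$. Lemma 2.4 gives a $29$-Lipschitz path $u$ with $u(0)=0$ and $R(u(s))\ge2H(s)$, where $H(s)=y(s/2)/8$.

Since $\|u\|\le0.1$, the function $\beta=\langle\zeta,z-u\rangle$ takes values in $[0.9,1.1]$. Set $\tilde\gamma=(1-H)(z-u)/\beta$. Then
$$\tilde\gamma(0)=z,\qquad\langle\zeta,\tilde\gamma\rangle=1-H,\qquad\|\tilde\gamma\|\ge(1-H)(1+2H/1.1)\ge1.$$
The map $(z-u)/\beta$ is $72$-Lipschitz and $H$ is $(1/16)$-Lipschitz, so $\tilde\gamma$ is $100$-Lipschitz. Hence $\gamma(s)=\tilde\gamma(s/100)$ is an exterior path. Its depth has derivative $y'(s/200)/1600$, so its cost is finite by (2.6). ∎

The criterion can often be checked using the pointwise modulus of smoothness
$$\omega(r)=\sup\{\|z+v\|-1-\langle\zeta,v\rangle:\|v\|\le r\}.$$
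An integral written $\int_0$ refers to convergence at $0$.

COROLLARY 2.6. (a) *Let $\langle\zeta,h\rangle=0$, $\|h\|\le1$ and $g(s)=\|z+sh\|-1$. If $\int_0L_\varphi(g(s)/(4s))\,ds<\infty$, then $\varphi$ fails at $z$.*

(b) *If $\int_0L_\varphi(2\omega(s)/s)\,ds=\infty$, then $3200\varphi$ is attained at $z$.*

(c) *At each unit vector some gauge is attained.*

PROOF. (a) On $[0,1]$ we have $0\le g\le1$. So $\tilde\gamma(s)=(1-g(s)/2)(z+sh)$ has norm at least $1$ and is $2$-Lipschitz. The depth of the exterior path $\tilde\gamma(s/2)$ has derivative $g'(s/2)/4$. Convexity gives $g'(s)\ge g(s)/s$, so an initial part of this path has finite cost.

(b) Suppose an exterior path has finite cost. Its depth satisfies $0\le y(s)\le\omega(s)$, so Jensen's inequality gives
$$L_\varphi(2\omega(s)/s)\le\frac2s\int_{s/2}^sL_\varphi(y').$$
The integral of the right side over $(0,a)$ is at most $2\log2$ times the cost, a contradiction. Now apply Theorem 2.5(b).

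(c) The ratio $\omega(s)/s$ is bounded and tends to $0$. Hence some gauge satisfies $\varphi(s^2)\ge s+2\omega(s)/s$ on $(0,1]$. Then $L_\varphi(2\omega(s)/s)\ge1/s$, and (b) applies. ∎

Part (c) contains Loewen's theorem, with a rate that depends on $z$ but not on $V$. For norms of power type the constant $3200$ disappears. Put
$$I_\kappa(\varphi)=\int_0^1\varphi(\epsilon)^\kappa\,\frac{d\epsilon}{\epsilon^2}.$$

THEOREM 2.7 (integral test). *Let $X$ be admissible.*

(a) *If the norm is $m$-smooth, $\kappa=m/(m-1)$ and $I_\kappa(\varphi)=\infty$, then $\varphi$ is attained at every unit vector.*

(b) *If $I_2(\varphi)<\infty$, then $\varphi$ fails at some unit vector.*

(c) *Let $X$ be an $L^p$ space, $1<p<\infty$, and let $\kappa=\max\{2,p/(p-1)\}$. Then $\varphi$ is attained at every unit vector if and only if $I_\kappa(\varphi)=\infty$.*

PROOF. For $c>0$ and $\kappa=m/(m-1)$, we claim that
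$$\int_0L_\varphi(cs^{m-1})\,ds<\infty\iff I_\kappa(\varphi)<\infty.\tag{2.7}$$
By the substitution $\theta=cs^{m-1}$ and (2.1), the left side is equivalent to $\int_0\theta^{\kappa-1}\Omega(\theta)^{-1}d\theta<\infty$. Fubini's theorem gives
$$I_\kappa(\varphi)=\kappa\int_0^{\varphi(1)}\theta^{\kappa-1}\bigl(\Omega(\theta)^{-1}-1\bigr)\,d\theta,$$
which proves (2.7).

In (a) we have $\omega(r)\le Cr^m$. Apply (2.7) and Corollary 2.6(b) to $\varphi/3200$.

For (b), take a two-dimensional subspace and a Euclidean norm $|\cdot|\le\|\cdot\|$ on it, with $|z|=\|z\|=1$ for some $z$. Let $h$ be orthogonal to $z$, with $\|h\|=1$. Then $\|z+sh\|\ge(1+s^2|h|^2)^{1/2}$ for all real $s$. Hence $\langle\zeta,h\rangle=0$ and $g(s)\ge cs^2$ near $0$. Apply (2.7) and Corollary 2.6(a).

In (c), only necessity for $p<2$ remains. Take disjointly supported unit vectors $z,h$. Then $\langle\zeta,h\rangle=0$ and $g(s)=(1+s^p)^{1/p}-1\ge cs^p$ near $0$, and the same argument applies. ∎

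For example, a gauge equal to $(\epsilon/\log^b(1/\epsilon))^{1/\kappa}$ near $0$ is attained throughout the unit sphere of $L^p$ exactly when $b\le1$.

REMARK. In the Euclidean plane the counterexample can be made finite and continuous. Let $I_2(\varphi)<\infty$ and $z=(0,1)$. By (2.7), $\Lambda(s)=\int_0^s(1+L_{2\varphi}(u/2))\,du$ is finite. Put
$$V(x_1,x_2)=\Lambda(2\sqrt D)+2\sqrt D-\Lambda(|x_1|),\qquad D=(x_2-x_1^2/4)^+.$$
If $\|x-z\|<1$, then $D>x_1^2/4$ and $D>x_2/2$, so $V(x)\ge\sqrt{2x_2}$. Hence $(z,0)$ is perpendicular to $\operatorname{epi}V$ at the origin. From any point with $|x_1|<1$, move along the parabola $x_2-x_1^2/4=\text{const}$ so that $|x_1|$ increases at unit rate. The speed is at most $2$, and the calculation (2.2) gives $2\|\zeta'-\zeta\|\ge2\varphi(\epsilon)+\epsilon$.

## 3. Equivalent norms.

Throughout this section $X$ is admissible. To defeat a gauge using Corollary 2.6(a), we need a single point at which the norm is rough at all small scales. We find it by a random choice in $X^*$.

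A *dyadic martingale* is a finite sequence $M_0,\dots,M_n$ with $M_0$ constant and $M_j=M_{j-1}+e_jd_j$. Here the $e_j$ are independent fair signs and $d_j$ is a function of $e_1,\dots,e_{j-1}$.

DEFINITION 3.1. *For $0<\sigma\le1$ and $f\in B^*$, let $b_\sigma(f)$ be the supremum of $\mathbf E\,\#\{j:\|d_j\|\ge\sigma\}$ over all dyadic martingales in $B^*$ starting at $f$. Put $N(\sigma)=\sup_{f\in B^*}b_\sigma(f)\in[1,\infty]$.*

The next lemma is a form of Pisier's renorming argument [12]; see also Raja [13]. We include a proof of the version we need.

LEMMA 3.2. *Suppose $N(\sigma)+2\le(12\sigma)^{-q}$ for some $\sigma<1/12$ and $q\ge2$. Then $X^*$ has an equivalent $\kappa$-convex norm for every $\kappa>q$.*

PROOF. Concatenating martingales shows that, for $0<\tau\le1$ and $f\pm d\in B^*$,
$$b_\tau(f)\ge\tfrac12\bigl(b_\tau(f+d)+b_\tau(f-d)\bigr)+\mathbf 1_{\{\|d\|\ge\tau\}}.\tag{3.1}$$
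So the bounded function $b(f)=b_\sigma(f/2)$ is concave and continuous on the interior of $2B^*$. Let $f,f'\in B^*$, and let $\ell$ be a supergradient of $b$ at $f$. Applying (3.1) at the midpoint gives
$$b(f')\le b(f)+\ell(f'-f)-2\cdot\mathbf 1_{\{\|f'-f\|\ge4\sigma\}}.$$
Thus any martingale in $B^*$ on a finite probability space has, on average, at most $N(\sigma)/2$ increments of norm at least $4\sigma$.

Cut a dyadic martingale in $B^*$ into blocks, ending each block as soon as the displacement from its starting value reaches $4\sigma$. By optional sampling, the expected number of blocks is at most $N(\sigma)/2+1$.

An increment of norm at least $8\sigma$ must end its block, and its norm is known one step in advance. If we omit such an increment, the block is, conditionally on the past, a dyadic martingale in a ball of radius $12\sigma$. So each block has on average at most $N(\tau)+1$ increments of norm at least $12\sigma\tau$. Therefore
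$$N(12\sigma\tau)+1\le(N(\sigma)+2)(N(\tau)+1).$$
Iteration and monotonicity give $N(\tau)=O(\tau^{-q})$.

It follows that $G=-\sum_{j\ge1}2^{-j\kappa}b_{2^{-j}}$ is bounded and even on $B^*$, and by (3.1),
$$\tfrac12\bigl(G(f+d)+G(f-d)\bigr)-G(f)\ge2^{-\kappa}\|d\|^\kappa.$$
In particular $G$ is convex and Lipschitz on $\frac34B^*$. The set $U=\{G\le G(0)+4^{-\kappa}\}$ is a closed, convex, symmetric neighbourhood of $0$ contained in $\frac12B^*$. For some $c>0$ and all $f,f'\in U$, it contains the ball of radius $c\|f-f'\|^\kappa$ about $(f+f')/2$. Hence $U$ is the unit ball of the required norm. ∎

LEMMA 3.3. *For $k\ge1$ let $0<\sigma_k\le1$, $\theta_k=6^{-k-4}\sigma_k$ and $0<N_k<N(\sigma_k)$. Suppose that $N_k\ge\theta_k^{-2}$ for all large $k$, and that the gauge $\varphi$ satisfies*
$$\sum_k\frac{L_\varphi(\theta_{k+1})}{\theta_kN_k}<\infty.\tag{3.2}$$
*Then $\varphi$ fails at some unit vector.*

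PROOF. For each $k$, take a dyadic martingale in $B^*$ having on average at least $N_k$ increments of norm at least $\sigma_k$. Give each node $(M_{j-1},d_j)$ with $\|d_j\|\ge\sigma_k$ a weight equal to its probability, and normalize. This yields a finitely supported probability measure $\nu_k$ on pairs $(f,d)$ with $f\pm d\in B^*$ and $\|d\|\ge\sigma_k$. For every bounded convex $F$ on $B^*$, telescoping $\mathbf EF(M_j)$ gives
$$\int\bigl(F(f+d)+F(f-d)-2F(f)\bigr)\,d\nu_k\le\frac{2(\sup F-\inf F)}{N_k}.\tag{3.3}$$

Choose $(f_k,d_k)$ independently with laws $\nu_k$. Fix a unit functional $\xi_0$, and put
$$\xi=\xi_0+\sum_k2^{-k-1}f_k,\qquad\eta_k=2^{-k-1}d_k,$$
$$\Delta_k=\tfrac12\|\xi+\eta_k\|^2+\tfrac12\|\xi-\eta_k\|^2-\|\xi\|^2\ge0.$$
As a function of $f_k$ alone, $\frac12\|\xi\|^2$ is convex and has oscillation at most $3\cdot2^{-k-1}$ on $B^*$. Conditioning on the other variables and using (3.3), we obtain $\mathbf E\sum_kN_k\Delta_k\le3$. Fix an outcome with $\Delta_k\le3/N_k$ for every $k$.

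Let $\beta=\|\xi\|\in[1/2,3/2]$, and choose a unit vector $z$ with $\langle\xi,z\rangle=\beta$. Then $\zeta=J(z)=\xi/\beta$. The two numbers
$$\tfrac12\|\xi\pm\eta_k\|^2-\tfrac12\beta^2\mp\beta\langle\eta_k,z\rangle$$
are nonnegative and have sum $\Delta_k$, so each is at most $3/N_k$. The inequality $\frac12\|x\|^2\ge\langle f,x\rangle-\frac12\|f\|^2$, with $f=\xi\pm\eta_k$, therefore gives
$$\tfrac12\|\beta z+v\|^2\ge\tfrac12\beta^2+\langle\xi,v\rangle+|\langle\eta_k,v\rangle|-3/N_k\qquad\forall v\in X.\tag{3.4}$$

Taking $v=|\langle\eta_k,z\rangle|z$ shows that, for large $k$,
$$|\langle\eta_k,z\rangle|\le(6/N_k)^{1/2}\le2^{-k-2}\sigma_k.$$
Let $Y=\ker\zeta$. Since $2^{-k-1}\sigma_k\le\|\eta_k\|\le2\|\eta_k|_Y\|+|\langle\eta_k,z\rangle|$, we get $\|\eta_k|_Y\|\ge2^{-k-3}\sigma_k$ for large $k$.

We now use the classical gliding hump. Choose unit vectors $h_k\in Y$ with $|\langle\eta_k,h_k\rangle|=\|\eta_k|_Y\|$. Fix their signs successively so that $\langle\eta_k,h_k\rangle$ and $\langle\eta_k,\sum_{j<k}3^{-j}h_j\rangle$ have nonnegative product. Then $h=\sum_k3^{-k}h_k$ lies in $Y$, has norm at most $1$, and satisfies
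$$|\langle\eta_k,h\rangle|\ge\tfrac12\,3^{-k}\|\eta_k|_Y\|\ge81\theta_k\quad\text{for large }k.$$

Let $g(s)=\|z+sh\|-1$ for $0\le s\le1$. Taking $v=\beta sh$ in (3.4) gives
$$\tfrac32g(s)\ge\tfrac12\bigl(\|z+sh\|^2-1\bigr)\ge54\theta_ks-12/N_k.$$
Thus, for large $k$, we have $g(s)/(4s)\ge\theta_k$ whenever $s_k\le s\le1$, where $s_k=2/(\theta_kN_k)$. As $s_k\to0$, every small $s>0$ satisfies $s_{k+1}\le s<s_k$ for some large $k$. So the integral of $L_\varphi(g(s)/(4s))$ near $0$ is at most $\sum_ks_kL_\varphi(\theta_{k+1})$, which is finite by (3.2). Corollary 2.6(a) completes the proof. ∎

THEOREM 3.4. *Let $X$ be admissible.*

(a) *If $X$ is not superreflexive, then every gauge fails at some unit vector.*

(b) *If $0<\alpha<1$ and $\epsilon^\alpha$ is attained at every unit vector, then $\alpha\le1/2$, and $X$ has an equivalent $m$-smooth norm whenever $1<m<1/(1-\alpha)$.*

(c) *If $X$ has an equivalent $m$-smooth norm, $1<m\le2$, then it has an equivalent admissible norm in which $\epsilon^{1-1/m}$ is attained at every unit vector.*

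*Consequently, some gauge is attained at every unit vector of some equivalent admissible norm if and only if $X$ is superreflexive. In that case the supremum of the exponents $\alpha$ obtainable in this way is $1-1/m(X)$, where $m(X)$ is the supremum of those $m$ for which $X$ has an equivalent $m$-smooth norm.*

PROOF. (a) If $N(1/13)$ were finite, Lemma 3.2 would apply with $q$ large, and $X$ would be superreflexive. So we may take $\sigma_k=1/13$ in Lemma 3.3 and choose the $N_k$ as large as its hypotheses require.

(b) Theorem 2.7(b) gives $\alpha\le1/2$. Let $\kappa=m/(m-1)$, so that $\kappa>1/\alpha\ge2$. Suppose $X$ has no equivalent $m$-smooth norm. Then $X^*$ has no equivalent $\kappa$-convex norm. Fix $q\in(1/\alpha,\kappa)$. Lemma 3.2, used with an exponent between $q$ and $\kappa$, shows that $N(\sigma)>\sigma^{-q}$ for all small $\sigma$.

Take $\sigma_k=2^{-k^2}$. Let $N_k=\sigma_k^{-q}$ for large $k$, and $N_k=1/2$ otherwise. Since $q>2$, we have $N_k\theta_k^2\to\infty$. For $\varphi(\epsilon)=\epsilon^\alpha$, (2.1) gives $L_\varphi(\theta)\le\theta^{1-1/\alpha}$. The terms of (3.2) are therefore at most $2^{(1/\alpha-q)k^2+O(k)}$, and the series converges. By Lemma 3.3, $\epsilon^\alpha$ fails somewhere, a contradiction.

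(c) By Theorem 2.7(a), it suffices to find an equivalent norm that is both $m$-smooth and Kadec. We use the averaging method of John and Zizler [8].

Let $|\cdot|$ be $m$-smooth, let $\|\cdot\|_0$ be an equivalent uniformly convex norm, and put $\kappa=m/(m-1)$. For $j\ge1$, let $\|\cdot\|_j$ be the norm whose dual is
$$\bigl(\|\cdot\|_{0,*}^\kappa+j^{-1}|\cdot|_*^\kappa\bigr)^{1/\kappa}.$$
These duals are $\kappa$-convex, so each $\|\cdot\|_j$ is $m$-smooth. Also $\|\cdot\|_j\to\|\cdot\|_0$ uniformly on bounded sets. If the numbers $c_j>0$ decrease fast enough, then
$$|||x|||=\Bigl(\sum_{j\ge1}c_j\|x\|_j^m\Bigr)^{1/m}$$
is an equivalent $m$-smooth norm.

Suppose $x_i\to x$ weakly and $|||x_i|||\to|||x|||$. Weak lower semicontinuity of the summands forces $\|x_i\|_j\to\|x\|_j$ for each $j\ge1$. Hence $\|x_i\|_0\to\|x\|_0$, and uniform convexity gives $x_i\to x$. So $|||\cdot|||$ is Kadec.

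The final assertions follow from (a), (b), (c) and Pisier's theorem. ∎
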